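\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cp}{Cap}

\title{\bf Distance-Only Tracking of an Evading Target: Algorithms, Lower Bounds, and the Exponential Value of a Second Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how closely $N$ agents can follow an evading target in $\R^d$ when each agent senses only its current distance to the target, once per time step, and is $v>1$ times as fast. We characterize the optimal worst-case tracking error, measured in steps of the target. One agent can keep the error bounded for every $v>1$. As $v\downarrow1$, its optimal error has order $(v-1)^{-1}$ in dimensions two and three, and order $(v-1)^{-(d-1)/2}$ in each higher dimension. For fixed $v$ and growing $d$, it equals $(1-v^{-2})^{-d/2+o(d)}$. For every $N\ge2$, the optimal error is instead $\Theta(\lceil d/N\rceil)$, with absolute constants that do not depend on $v$. A second agent therefore gives an exponential improvement, and further agents give a linear one. The multi-agent algorithm needs logarithmically many bits per step, and it can be made collision-free and robust to sensor errors. We also determine, including the leading constant, the optimal average gradient norm for speed-limited online nonconvex optimization in high dimension with one function value per agent and step.
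\end{abstract}

\section{Introduction}

A mobile agent can often measure how far away a target is without knowing in which direction it lies. Following the target is then an online zeroth-order (ZO) optimization problem: the loss is a function of the distance, its minimizer moves, and only its values are observed.

Kaya, Sahin and Hashemi \cite{KSH} place this task in a federated setting. Their agents sense distances, send compressed messages to a server, and try to keep clear of one another, while each target, called a \emph{source}, flees from its pursuer. They prove stationarity bounds for a ZO method with error feedback. These bounds do not improve with the number of agents, and the effect of that number is left for future work.

The tracking task has features that such an analysis does not capture. The usual ZO estimator evaluates one loss at two points. A physical agent is at one point at a time, and the source moves before the second evaluation is made. The agent also has a bounded speed, and the source responds to its motion. The simulations of \cite{KSH} include motion between evaluations, a speed limit and a fleeing source, but the theorems do not. These features matter because the source can use its own motion to cancel the change in distance that would reveal its direction.

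\subsection{Contribution}

We address the following question:

\emph{How closely can speed-limited agents that sense only distances follow an evading source, and how much do they gain by cooperating?}

Let the source have speed $1$ and the agents speed $v>1$. Let $E_N(d,v)$ be the smallest long-run distance that $N$ agents can guarantee in $\R^d$, $d\ge2$. We obtain four results.

\textbf{i) One agent, nearly equal speeds.} In every fixed dimension, as $v\downarrow1$,
\[
E_1(d,v)=\Theta\big((v-1)^{-\max\{1,\,(d-1)/2\}}\big)
\]
(Theorem \ref{thm:sweep}). The plane and three-dimensional space have the same exponent, and there is no logarithmic factor in either.

\textbf{ii) One agent, high dimension.} For fixed $v>1$, as $d\to\infty$,
\[
E_1(d,v)=(1-v^{-2})^{-d/2+o(d)}.
\]
An error polynomial in $d$ is possible if and only if $v=\Omega(\sqrt{d/\ln d})$ (Theorem \ref{thm:high} and Corollary \ref{cor}). This lower bound also holds for randomized agents.

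\textbf{iii) Several agents.} For all $N\ge2$, $d\ge2$ and $v>1$,
\[
\tfrac12\lceil d/N\rceil\le E_N(d,v)\le40\lceil d/N\rceil
\]
(Theorem \ref{thm:multi}). For example, at $v=2$ one agent has error $(4/3)^{d/2+o(d)}$, while two agents have error at most $20d$. The upper bound has a version with one-bit messages, noisy sensors and a guaranteed distance between agents.

\textbf{iv) General losses.} Take $L$-smooth nonconvex losses that drift by at most $\omega$ per step, and agents that move at most $\eta$ per step. Put $\Lambda=\omega/(L\eta^2)$, and let $d\to\infty$ with $\Lambda$ superpolynomial in $d$. The optimal average gradient norm is asymptotic to $(\omega/\eta)(1-\Lambda^{-2/d})^{-1/2}$ for one agent and to $\omega/\eta$ for two (Theorem \ref{thm:nonconvex}).

\subsection{Related Work}

\textbf{Range-only pursuit.} The closest game is that of Bopardikar, Bullo and Hespanha \cite{BBH}. Their pursuer measures the distance both before and after each move of the evader, so it sees each position of the evader from two places. For speed ratios above $2$, they prove capture by one pursuer in the plane and by two pursuers in $\R^3$. They study smaller ratios by simulation. References \cite{FDA,Mat} design continuous-time range-only controllers for targets with restricted motion. In the geometric localization game of \cite{Bos}, distance probes may be placed anywhere in the plane, with no speed limit. There, two probes per round locate the evader exactly and one does not.

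\textbf{Tracking with imprecise locations.} Rote \cite{Rote} shows that at equal speeds a bounded position error lets the distance grow as $t^{1/3}$. Klein and Suri \cite{KS} consider errors proportional to the distance and bound the speed advantage that compensates for them. In both models the sensor reports an approximate direction, which ours does not.

\textbf{Online zeroth-order optimization.} One-point and two-point feedback are classical in bandit convex optimization \cite{FKM,ADX}, where both admit bounds polynomial in $d$. Two-point methods for time-varying losses are applied to tracking in \cite{SSM,KSH}. Robert and Bianchin \cite{RB} let a nonconvex loss change between evaluations. With steps of typical length $\eta$, their direct search reaches gradient norm $O(\sqrt d\,(\omega/\eta+L\eta))$. A one-point direct search is studied in \cite{OP}.

\subsection{Novelty w.r.t. Existing Works}

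To our knowledge, these are the first matching bounds on the distance-only tracking error in terms of the speed ratio, the dimension and the number of agents. Compared with \cite{BBH}, we use one reading per step and cover every $v>1$ and $d\ge2$; our objective is the long-run distance, whereas theirs is capture. Compared with \cite{RB}, Theorem \ref{thm:nonconvex} gains a factor of order $\sqrt{\min\{d,\ln\Lambda\}}$ in its regime and shows that nothing more can be gained.

Several ingredients are known. Maintaining a set of consistent states is set-membership estimation \cite{BR}. Covering a sphere by random caps goes back to Rogers \cite{Rog}, and subtracting squared ranges is the usual step in trilateration. Giving answers that do not depend on a hidden direction is a standard lower-bound device \cite{NY}, and it yields exponential bounds for oracles with adversarial errors \cite{SV,RL}. In our lower bounds the sensor is exact, so every misleading answer must be produced by a legal trajectory of the source. The constructions of these trajectories are new, as are the packing argument for our sweep and the analysis that removes all dependence on $v$ for two agents.

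Section \ref{sec:prelim} gives the model. Section \ref{sec:method} presents three algorithms with their upper and lower bounds, and Section \ref{sec:app} gives two applications. Section \ref{sec:concl} concludes. Full proofs are in the Appendix.

\section{Preliminaries and Background}\label{sec:prelim}

Fix $d\ge2$. At time $t=0,1,\dots$, agent $i\in\{1,\dots,N\}$ is at $x^i_t\in\R^d$ and the source is at $z_t\in\R^d$. A server chooses the positions of the agents, including the initial ones. The point $z_0$ is arbitrary and unknown.

\begin{assumption}[Bounded Speeds]\label{as:speed}
For all $t$ and $i$, $\|z_{t+1}-z_t\|\le1$ and $\|x^i_{t+1}-x^i_t\|\le v$, where $v>1$ is known.
\end{assumption}

If the source has speed $\beta$ and the agents have speed $\eta$, then $v=\eta/\beta$ and all distances below are multiplied by $\beta$.

\begin{assumption}[One Reading per Step]\label{as:read}
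At time $t$, agent $i$ observes only $\rho^i_t=\|z_t-x^i_t\|$. The positions at time $t+1$ depend only on the readings up to time $t$ and, for a randomized algorithm, on a private random seed.
\end{assumption}

We regard an algorithm as defined, and as obeying its speed limit, on every sequence of readings.

\begin{assumption}[Reactive Source]\label{as:react}
The source may choose $z_{t+1}$ after seeing $x^1_{t+1},\dots,x^N_{t+1}$.
\end{assumption}

This is the usual alternation of moves in discrete pursuit games. It matters only for randomized algorithms, since the moves of a deterministic algorithm can be computed in advance. The optimal tracking error is
\[
E_N(d,v)=\inf_{\text{deterministic algorithms}}\ \sup_{(z_t)}\ \limsup_{t\to\infty}\ \max_i\rho^i_t .
\]
It is nonincreasing in $v$. It is at least $1$, because the source can always step directly away from the new position of agent $1$.

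Throughout, we write
\[
\eps=\min\{v-1,1\},\qquad k=\max\{d-1,2\}.
\]
The unit sphere of $\R^d$ is $\Sp^{d-1}$, its geodesic distance is $\angle(\cdot,\cdot)$, and $\Cp(\theta,s)$ is the closed cap with center $\theta$ and angular radius $s$. The standard basis is $e_1,\dots,e_d$. The letters $c$ and $C$ denote positive absolute constants.

For one agent we drop the superscript, put $w_t=z_t-x_t$, and call $\theta_t=w_t/\rho_t$ the \emph{bearing}. Suppose that the agent moves by $vu_t$, where the \emph{heading} $u_t$ is a unit vector. Since $\rho_t\ge\ip{\theta_{t+1}}{w_t}$,
\begin{equation}\label{eq:basic}
\rho_{t+1}-\rho_t\le\ip{\theta_{t+1}}{w_{t+1}-w_t}\le1-v\ip{u_t}{\theta_{t+1}}.
\end{equation}
So a heading at angle less than $\arccos(1/v)$ from the bearing reduces the distance, whatever the source does. Both single-agent algorithms search for such a heading.

\section{Proposed Method}\label{sec:method}

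We present two algorithms for one agent and one for several agents. Each theorem pairs the guarantee of an algorithm with a lower bound and is followed by a sketch of its proof.

\subsection{SWEEP}

Let $v=1+\eps\le2$. Then \eqref{eq:basic} gives
\begin{equation}\label{eq:quad}
\rho_{t+1}-\rho_t\le-\eps+\angle(u_t,\theta_{t+1})^2 .
\end{equation}
A step that does worse than the ideal change $-\eps$ therefore rules out a cap of bearings around its heading. SWEEP keeps a compact set $\mathcal K_t$ of candidates for the next bearing. It heads for the candidate closest to the fixed pole $e_1$ (step 6), removes the cap that the reading rules out (steps 7 and 8), and enlarges the remainder to allow for motion (step 9).

\begin{algorithm}[h]
\caption{SWEEP}
\textbf{Input:} Speed $v=1+\eps\le2$, threshold $D$, angular allowance $\delta$.\\
\textbf{Output:} Agent positions $(x_t)$.
\begin{algorithmic}[1]
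\STATE $\mathcal K_0=\Sp^{d-1}$
\FOR{$t=0,1,\dots$}
\IF{$\rho_t<D$}
\STATE $x_{t+1}=x_t$ and $\mathcal K_{t+1}=\Sp^{d-1}$
\ELSE
\STATE choose $u_t\in\arg\min_{u\in\mathcal K_t}\angle(u,e_1)$ and set $x_{t+1}=x_t+vu_t$
\STATE $\alpha_t=\sqrt{\max\{\rho_{t+1}-\rho_t+\eps,\,0\}}$
\STATE $\mathcal K'_t=\{\theta\in\mathcal K_t:\angle(\theta,u_t)\ge\alpha_t\}$
\STATE $\mathcal K_{t+1}=\bigcup_{\theta\in\mathcal K'_t}\Cp(\theta,\delta)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sweep}
Under Assumptions \ref{as:speed}--\ref{as:react}, for all $d\ge2$ and $0<\eps\le1$,
\[
(c/\eps)^{k/2}\le E_1(d,1+\eps)\le12\,(2000/\eps)^{k/2}.
\]
SWEEP attains the upper bound with $D=10(2000/\eps)^{k/2}$ and $\delta=5/D$.
\end{theorem}

\begin{proof}[Sketch of proof]
The sweep moves away from the pole and retreats by at most $\delta$ per step. This lets us attach disjoint boxes of size proportional to $\alpha_t$ to the steps, inside a $k$-dimensional cylinder of length $O(1+\delta n)$. Comparing volumes bounds $\sum_{t<n}\alpha_t^k$, and hence the total loss $\sum_{t<n}\alpha_t^2$.

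For the lower bound, the source alternates between two phases. In the first it gains distance, and the set of bearings consistent with the readings shrinks. In the second it gives up a fraction $O(\eps)$ of the distance, and that set grows back to contain a cap of constant radius.
\end{proof}

\subsection{BEST-HEADING}

The two bounds of Theorem \ref{thm:sweep} differ by a factor $C^d$. To find the exact growth rate in $d$, we draw the headings from an economical covering of the sphere. The agent tries each heading once and then always uses the one whose latest result was best.

\begin{algorithm}[h]
\caption{BEST-HEADING}
\textbf{Input:} Speed $v$, finite set $U\subset\Sp^{d-1}$, block length $n\ge|U|$.\\
\textbf{Output:} Agent positions $(x_t)$.
\begin{algorithmic}[1]
\FOR{$t=0,1,\dots$}
\STATE if $n$ divides $t$, set $Y(u)=+\infty$ for all $u\in U$
\STATE choose $u_t\in\arg\max_{u\in U}Y(u)$ and set $x_{t+1}=x_t+vu_t$
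\STATE $Y(u_t)=\rho_t-\rho_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:high}
Let Assumptions \ref{as:speed}--\ref{as:react} hold with $N=1$.

(a) For all $d\ge2$ and $v>1$, BEST-HEADING with suitable $U$ and $n$ gives
\[
E_1(d,v)\le Cv^4d^5(1-v^{-2})^{-(d+5)/2}.
\]

(b) Let $0<\gamma\le1/4$ and $d\ge64v^2\gamma^{-10}$, and put
\[
n=\Big\lfloor\gamma\big(1-(1-2\gamma)^2v^{-2}\big)^{-(d-2)/2}\Big\rfloor .
\]
The source has a randomized strategy with the following property, for every randomized algorithm and all initial positions. For each $j\ge0$, with probability at least $1-2\gamma$ conditionally on the play up to time $jn$,
\[
\rho_{jn+t}\ge\gamma t\qquad\text{for all }1\le t\le n.
\]
In particular $E_1(d,v)\ge\gamma n$, and every randomized algorithm has $\liminf_T\frac1T\sum_{t=1}^T\E\rho_t\ge\gamma n/4$ against this source.
\end{theorem}

\begin{proof}[Sketch of proof]
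Far from the source, the bearing is nearly constant during a block, so one heading succeeds throughout it. Each other heading then fails at most once, which gives (a).

For (b), the source leaves the origin along a random ray and adjusts its position on the ray so that the reading is exactly $\sqrt{\|x_t\|^2+\gamma^2t^2}$. This reading says nothing about the ray. The adjustment stays within the speed limit until some step of the agent has a component close to $1$ along the ray, which takes exponentially long.
\end{proof}

Theorems \ref{thm:sweep} and \ref{thm:high} combine into a single formula.

\begin{corollary}\label{cor}
Let $\Gamma=(1-v^{-2})^{-k/2}$. Along every sequence of pairs $(d,v)$ with $\ln\Gamma/\ln d\to\infty$,
\[
E_1(d,v)=\Gamma^{1+o(1)}.
\]
Moreover, $E_1(d,v_d)$ is bounded by a polynomial in $d$ if and only if $v_d=\Omega(\sqrt{d/\ln d})$.
\end{corollary}

\subsection{FED-TRACK}

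Two agents read their distances at the same instant, so the source cannot move between the readings. If they are at $y$ and $y+\mu e_j$, with readings $\rho$ and $\rho'$, then the $j$th coordinate of the source is
\begin{equation}\label{eq:tri}
[z]_j=[y]_j+\frac{\rho^2-\rho'^2+\mu^2}{2\mu}.
\end{equation}

FED-TRACK uses a leader at $y_t$ and $N-1$ followers, where $2\le N\le d+1$. Split the coordinates into $N-1$ nonempty groups of size at most $\lceil d/(N-1)\rceil$, one for each follower. Time is divided into slots of $\tau$ steps. Put
\begin{equation}\label{eq:par}
m=\tau\Big\lceil\frac d{N-1}\Big\rceil,\qquad \mu=\frac{\eps\tau}4,\qquad q=\frac{\eps^{3/2}\tau}{48\sqrt d}.
\end{equation}
As in \cite{KSH}, only the messages to the server are constrained. The rounded readings at time $0$ are sent once in full.

\begin{algorithm}[h]
\caption{FED-TRACK}
\textbf{Input:} Slot length $\tau$ and the parameters \eqref{eq:par}.\\
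\textbf{Output:} Positions of the $N$ agents.
\begin{algorithmic}[1]
\STATE \emph{Formation.} At the start of each slot, a follower has offset $\mu e_j$ from the leader, where $j$ cycles through its group. During the slot, its offset moves linearly to the next value.
\STATE \emph{On each agent.} At the start of each slot, round the reading to the nearest multiple of $q$. During the slot, send the difference from the previous rounded reading.
\STATE \emph{On the server.} Apply \eqref{eq:tri} to the rounded readings of the leader and each follower, obtaining one sample of one coordinate of the source per follower.
\STATE For $t\ge3m$, interpolate the samples of each coordinate linearly in time, and let $\hat p_t$ be the vector of interpolated values at time $t-2m$.
\STATE Set $y_{t+1}=y_t+(1+\frac\eps2)\frac{\hat p_t-y_t}{\|\hat p_t-y_t\|}$, or $y_{t+1}=y_t$ if $t<3m$ or $\hat p_t=y_t$. Broadcast $y_{t+1}$.
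\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:multi}
Under Assumptions \ref{as:speed}--\ref{as:react}, for all $N\ge2$, $d\ge2$ and $v>1$,
\begin{equation}\label{eq:multi}
\tfrac12\lceil d/N\rceil\le E_N(d,v)\le40\lceil d/N\rceil .
\end{equation}
More generally, let $2\le N\le d+1$, let each reading carry an arbitrary error of size at most $\nu$, and let each agent send $b\ge1$ bits per step. Given a safety distance $r\ge0$, run FED-TRACK with
\[
\tau=\Big\lceil\max\Big\{\frac{\log_2(300\sqrt d\,\eps^{-3/2})}{b},\ \frac{6r}{\eps},\ \frac{96\nu\sqrt d}{\eps^{3/2}}\Big\}\Big\rceil .
\]
Then any two agents are always at least $r$ apart, and for every trajectory of the source,
\[
\limsup_{t\to\infty}\max_i\|x^i_t-z_t\|\le20\,\tau\lceil d/(N-1)\rceil .
\]
\end{theorem}

\begin{proof}[Sketch of proof]
The interpolation of exact samples stays within $3m$ of the source. It can be much faster than the source at a given step, because different coordinates are sampled at different times. However, Jensen's inequality shows that its length over any $n$ steps is at most $n+m$. Any speed above $1$ therefore suffices to follow it with lag $O(m)$. For the lower bound, the source moves orthogonally to all positions that the agents will occupy during the next $\lceil d/N\rceil-1$ steps.
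\end{proof}

With $r=\nu=0$, the order $\lceil d/N\rceil$ is attained with $O(\log(d/\eps))$ bits per step, and one bit per step costs only a logarithmic factor. For fixed $v$, $r$ and $\nu$, two agents sending one bit per step have error $O(d^{3/2})$. They are thus exponentially better than one agent with an exact sensor.

\section{Applications}\label{sec:app}

\subsection{Multi-Target Tracking}

In the scenario of \cite{KSH} there are $N$ agents and $N$ sources, and each agent senses its own source and nearby agents. Keep sources $2,\dots,N$ at fixed locations. The whole system, including the server, is then a single-agent algorithm for source $1$. The lower bounds of Theorems \ref{thm:sweep} and \ref{thm:high} therefore hold for every $N$, even with unlimited communication.

If instead each source is assigned two agents, Theorem \ref{thm:multi} with $\tau=1$ gives error at most $20d$ for every source. The gain from cooperation comes from sensing the same source at the same time. Our safety guarantee applies within each team; it does not cover encounters between teams.

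\subsection{Online Nonconvex Optimization}

The same tradeoff governs general losses under smoothness and drift conditions like those of \cite{KSH,RB}.

\begin{assumption}[Smooth Losses with Bounded Drift]\label{as:loss}
Each $\ell_t:\R^d\to[0,\infty)$ has an $L$-Lipschitz gradient, and $\sup_x|\ell_{t+1}(x)-\ell_t(x)|\le\omega$. The loss $\ell_0$ is fixed. The loss $\ell_{t+1}$ may be chosen, possibly at random, after the agents have chosen their positions for time $t+1$.
\end{assumption}

The agents start at the origin, move at most $\eta$ per step, and observe only $\ell_t(x^i_t)$. Let $G_N$ be the infimum over randomized algorithms of the supremum over such environments of
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\|\nabla\ell_t(x^1_t)\|.
\]

\begin{theorem}\label{thm:nonconvex}
Let Assumption \ref{as:loss} hold and put $\Lambda=\omega/(L\eta^2)$. If $d\to\infty$ and $\ln\Lambda/\ln d\to\infty$, then
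\[
G_1=(1+o(1))\,\frac{\omega}{\eta\sqrt{1-\Lambda^{-2/d}}},\qquad G_2=(1+o(1))\,\frac\omega\eta .
\]
The first value is attained by BEST-HEADING, with loss values in place of distances.
\end{theorem}

\begin{proof}[Sketch of proof]
The gradient is nearly constant over blocks somewhat shorter than $\Lambda$. In that time one agent can test a covering whose best heading has correlation about $\sqrt{1-\Lambda^{-2/d}}$ with the descent direction. Theorem \ref{thm:high}(b), applied to a smoothed distance, shows that this is optimal. Two agents can measure the gradient one coordinate at a time.
\end{proof}

In this regime, following a single evading point is asymptotically the hardest problem in the whole nonconvex class.

\section{Conclusion}\label{sec:concl}

We characterized the error with which an evading source can be followed from distances alone. For one agent it diverges as the speeds approach each other, and it grows exponentially with the dimension. We found the exact exponent in both regimes. For $N\ge2$ agents the error has order $\lceil d/N\rceil$ at every speed ratio above one, and short messages suffice.

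Some questions remain. The lower bounds in Theorems \ref{thm:sweep} and \ref{thm:multi} concern deterministic algorithms. The one in Theorem \ref{thm:high} covers randomized algorithms, but it uses the source's ability to react within a step, and we do not determine the optimal error of a randomized agent against a source that reacts with a delay. The optimal dependence on the sensor error and the safety distance is also open. We have not tried to optimize the absolute constants.

\section{Appendix. Proofs}

\subsection{Lemmas}

The first two lemmas are standard. We include their short proofs.

\begin{lemma}[Caps]\label{lem:cap}
(a) For $j\ge1$, a cap of radius $\lambda\le\pi$ in $\Sp^j$ has normalized measure at least $(\lambda/\pi)^j$.

(b) Let $\theta$ be uniform on $\Sp^{d-1}$, where $d\ge2$. For $0<s<1$,
\[
\tfrac1{2d}(1-s^2)^{(d-1)/2}\le\Pr[\ip\theta{e_1}\ge s]\le\tfrac12(1-s^2)^{(d-1)/2}.
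\]
\end{lemma}

\begin{proof}
(a) The measure is proportional to $\int_0^\lambda\sin^{j-1}y\,dy$. Substitute $y=\lambda y'/\pi$ and use $\sin(\lambda y'/\pi)\ge(\lambda/\pi)\sin y'$ on $[0,\pi]$.

(b) The convex hull of the cap lies in the half-ball of radius $\sqrt{1-s^2}$ with the same base. Surface area is monotone on convex bodies, which gives the upper bound. Let $V_j$ be the volume of the unit ball of $\R^j$. The area of the cap is at least that of its base, $V_{d-1}(1-s^2)^{(d-1)/2}$, and the sphere has area $dV_d\le2dV_{d-1}$.
\end{proof}

\begin{lemma}[Covering]\label{lem:net}
For $0<\lambda<s<1$, there is $U\subset\Sp^{d-1}$ with $|U|\le3d^2\lambda^{-1}(1-s^2)^{-(d-1)/2}$ such that $\max_{u\in U}\ip u\theta\ge s-\lambda$ for every $\theta\in\Sp^{d-1}$.
\end{lemma}

\begin{proof}
Take a Euclidean $\lambda$-net of the sphere with at most $(3/\lambda)^d$ points. Let $p$ be the probability in Lemma \ref{lem:cap}(b), and draw $M=\lfloor d\ln(3/\lambda)/p\rfloor+1$ independent uniform points. The probability that some net point has inner product below $s$ with all of them is at most $(3/\lambda)^de^{-Mp}<1$. The bound on $M$ follows from $\ln x\le x/e$.
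\end{proof}

\begin{lemma}[One block of BEST-HEADING]\label{lem:block}
Call the value recorded in step 4 the gain of the step. Suppose that, within a block, every step with heading $u^*\in U$ has gain at least $g^*$, and every step has gain at least $g^*-B$, where $B\ge0$. Then the total gain of the block is at least $ng^*-|U|B$.
\end{lemma}

\begin{proof}
We have $Y(u^*)\ge g^*$ throughout the block. A heading that records a gain below $g^*$ is therefore not chosen again in the block. So at most $|U|$ steps have gain below $g^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sweep}}

\subsubsection*{Upper bound}

Put $A=(2000/\eps)^{k/2}$, so that $D=10A$ and $\delta=1/(2A)$. Call a maximal run of times with $\rho_t\ge D$ an \emph{excursion}. Fix one and count time from its start. Let $0,\dots,n-1$ belong to it.

\textbf{The candidate sets are valid.} During the excursion $\|w_{t+1}-w_t\|\le3$, so $\angle(\theta_t,\theta_{t+1})\le\arcsin(3/D)\le\delta$. We have $\theta_1\in\mathcal K_0=\Sp^{d-1}$. If $\theta_{t+1}\in\mathcal K_t$, then \eqref{eq:quad} gives $\alpha_t\le\angle(u_t,\theta_{t+1})\le\pi$, so $\theta_{t+1}\in\mathcal K'_t$. If the excursion continues, it follows that $\theta_{t+2}\in\mathcal K_{t+1}$. In particular the sets are nonempty, and the algorithm is well defined.

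\textbf{The headings are separated.} Let $h_t=\angle(u_t,e_1)$. For $s<t$, the point $u_t$ is within $\delta(t-s)$ of $\mathcal K'_s$. Hence
\begin{equation}\label{eq:sep0}
h_t\ge h_s-\delta(t-s),\qquad \angle(u_s,u_t)\ge\alpha_s-\delta(t-s).
\end{equation}
Put $H_t=h_t+2\delta t$. The first inequality gives
\[
H_t-H_s\ge\max\{\delta(t-s),\,|h_t-h_s|\}.
\]
Write $u_t=(\cos h_t)e_1+(\sin h_t)\phi_t$, where $\phi_t$ is a unit vector orthogonal to $e_1$. We regard $\phi_t$ as a point of $\Sp^{k-1}$, embedding $\Sp^0$ in $\Sp^1$ if $d=2$. Then $\angle(u_s,u_t)\le\frac\pi2(|h_t-h_s|+\|\phi_t-\phi_s\|)$. The second inequality in \eqref{eq:sep0} now yields
\begin{equation}\label{eq:sep}
\alpha_s\le3\big(H_t-H_s+\|\phi_t-\phi_s\|\big)\qquad(s<t).
\end{equation}

\textbf{Packing.} For each $t<n$ with $\alpha_t>0$, define the box
\[
Q_t=\Big[H_t+\frac{\alpha_t}{10},\,H_t+\frac{2\alpha_t}{10}\Big]\times\Big\{\phi\in\Sp^{k-1}:\|\phi-\phi_t\|\le\frac{\alpha_t}{10}\Big\}.
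\]
Suppose that $Q_s$ meets $Q_t$ for some $s<t$. Then $H_t-H_s\le(2\alpha_s-\alpha_t)/10$ and $\|\phi_t-\phi_s\|\le(\alpha_s+\alpha_t)/10$. Inserting these in \eqref{eq:sep} gives $\alpha_s\le0.9\alpha_s$, a contradiction. So the boxes are disjoint.

They lie in $[0,1.2\pi+2\delta n]\times\Sp^{k-1}$. By Lemma \ref{lem:cap}(a), $Q_t$ has measure at least $\pi(\alpha_t/(10\pi))^k$ for the product of length and normalized spherical measure. Therefore
\[
\sum_{t<n}\alpha_t^k\le(10\pi)^k(2+\delta n).
\]

\textbf{Conclusion.} Since $k\ge2$, every $\alpha\ge0$ satisfies $\alpha^2\le\eps/2+(\eps/2)^{1-k/2}\alpha^k$. Also $\rho_{t+1}-\rho_t\le\alpha_t^2-\eps$ by the definition of $\alpha_t$, and $2(10\pi)^2<2000$. Summing gives
\[
\rho_n\le\rho_0-\frac{\eps n}2+\frac{\eps A}2(2+\delta n)=\rho_0+\eps A-\frac{\eps n}4 .
\]
Thus every excursion ends. The agent rests between excursions, so every excursion after the first starts below $D+1$. Hence $\limsup_t\rho_t\le D+1+A\le12A$.

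\subsubsection*{Lower bound}

Since $E_1\ge1$, it suffices to treat $\eps$ below a small absolute constant; the other values follow by decreasing $c$. Fix a deterministic algorithm. We announce readings to it one at a time. Let $F_t$ be the set of $\theta\in\Sp^{d-1}$ such that some legal trajectory produces the readings up to time $t$ and ends at $x_t+\rho_t\theta$. Thus $F_0=\Sp^{d-1}$. If every $F_t$ is nonempty, compactness gives one infinite trajectory that produces all the readings. We will keep $F_t$ nonempty and $\rho_t\ge D$, for a value $D$ chosen below.

\textbf{Geometry of one step.} Let $\rho$ be the current reading, assumed larger than a sufficiently large absolute constant. Let the agent move by $a=\|a\|u$, where $u$ is a unit vector and $\|a\|\le1+\eps\le2$. Put
\[
R(\theta)=\|\rho\theta-a\|,\qquad\Phi(\theta)=(\rho\theta-a)/R(\theta).
\]
These are the new distance and bearing of a source that stays still. Expanding the norm gives
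\begin{equation}\label{eq:R}
0\le R(\theta)-\rho+\ip a\theta\le3/\rho .
\end{equation}
Suppose that we announce $\rho'$ next. If $\theta\in F_t$, then $\theta'\in F_{t+1}$ whenever
\begin{equation}\label{eq:feas}
(\rho'-R(\theta))^2+\rho'R(\theta)\,\|\theta'-\Phi(\theta)\|^2\le1,
\end{equation}
because the left side is the squared length of the source's move $\rho'\theta'-R(\theta)\Phi(\theta)$.

The map $\Phi$ is a diffeomorphism of the sphere. Its derivative sends a unit tangent vector $\xi$ at $\theta$ to $(\rho/R)(\xi-\ip\xi\Phi\Phi)$, and $|\ip\xi\Phi|\le2/R$. So it stretches lengths at $\theta$ by a factor
\begin{equation}\label{eq:stretch}
1+\ip a\theta/\rho+O(\rho^{-2}),
\end{equation}
with an absolute implied constant. In particular, $\Phi$ changes geodesic distances by a factor in $[e^{-3/\rho},e^{3/\rho}]$. Also, if the stretch is at least $\sigma$ on $\Cp(\theta,s)$, then the image of this cap contains $\Cp(\Phi(\theta),\sigma s)$. Indeed, the preimage of a path from $\Phi(\theta)$ of length less than $\sigma s$ cannot reach the boundary of the cap.

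Fix $s_0=1/100$. The next lemma shows how caps of consistent bearings can be made to grow.

\begin{lemma}\label{lem:grow}
Fix $\theta_*\in\Sp^{d-1}$ and announce $\rho'=\max\{\rho-\eps,R(\theta_*)\}$. Let $\Cp(\theta_0,s)\subset F_t\cap\Cp(\theta_*,1/20)$, where $0\le s\le s_0$. Then $F_{t+1}\supset\Cp(\Phi(\theta_0),s')$ with
\[
s'=s+\frac1{4\rho}\max\big\{s,\ \min\{\angle(u,\theta_0),1\}\big\}.
\]
\end{lemma}

\begin{proof}
For $\theta\in\Cp(\theta_0,s)$, \eqref{eq:R} gives $|R(\theta)-R(\theta_*)|\le1/10+3/\rho\le1/8$, and then
\begin{equation}\label{eq:slack}
|\rho'-R(\theta)|\le\max\{1/8,\ \ip a\theta-\eps\}.
\end{equation}
Note also that $\rho'$ and $R(\theta)$ are at most $\rho+2$.

First suppose that $\ip a{\theta_0}<1/2$. The right side of \eqref{eq:slack} is then at most $0.6$ on the cap. By \eqref{eq:feas}, $F_{t+1}$ contains the neighborhood of radius $0.8/(\rho+2)\ge1/(2\rho)$ of the image of the cap. So it contains the cap about $\Phi(\theta_0)$ of radius $s(1-3/\rho)+1/(2\rho)\ge s+1/(4\rho)\ge s'$.

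Now suppose that $\ip a{\theta_0}\ge1/2$. Then $\ip a\theta\ge0.4$ on the cap, so the stretch \eqref{eq:stretch} is at least $1+1/(4\rho)$ there. Let $\alpha$ be the smaller of $1$ and the angle from $u$ to the cap. On the cap, $\ip a\theta-\eps\le\ip u\theta\le\cos\alpha$, so the right side of \eqref{eq:slack} is at most $\cos\alpha$. By \eqref{eq:feas}, $F_{t+1}$ contains the neighborhood of radius $(\sin\alpha)/(\rho+2)\ge\alpha/(4\rho)$ of the image. So it contains the cap about $\Phi(\theta_0)$ of radius $s+(s+\alpha)/(4\rho)$. This is at least $s'$, since $s+\alpha\ge\min\{\angle(u,\theta_0),1\}$.
\end{proof}

\textbf{Parameters.} Let $\lambda=1/5000$ if $d=2$, and $\lambda=\sqrt{3000\eps}$ if $d\ge3$. Put
\[
\gamma=\lambda^2/5,\qquad n=\lfloor(5000\lambda)^{-(d-1)}\rfloor,\qquad D=\frac{n\gamma}{60\eps}.
\]
For $\eps$ below an absolute constant, we have $\lambda\le1/5000$, $n\ge1$ and $\gamma\ge600\eps$. Hence $n\le D/10$. Moreover $D\ge(c/\eps)^{k/2}$, and $D$ is large enough for the one-step estimates.

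Announce $\rho_0=D$. Call a time \emph{ready} if $\rho_t\ge D$ and $F_t$ contains a cap of radius $s_0$. We show how to pass from a ready time to a later one while keeping all readings at least $D$.

\textbf{Phase 1: gaining distance.} Inside the cap choose two caps of radius $s_0/4$, centered at distance $3s_0/4$ from its center on opposite sides. Two points from different small caps are at an angle in $[s_0,2s_0]$. In each small cap, mark a maximal $5\lambda$-separated set. Caps of radius $5\lambda$ about its points cover the small cap. Comparing measures, and using $y/2\le\sin y\le y$ on $[0,1]$, we see that each marked set has at least
\[
2^{-(d-2)}\Big(\frac{s_0}{20\lambda}\Big)^{d-1}=2(4000\lambda)^{-(d-1)}>2n
\]
points.

For $n$ steps announce $\rho'=\rho+\gamma$. At each step, discard the marked points within angle $\lambda$ of $u$ or $-u$, and move the others by $\Phi$. A retained point satisfies $|\ip a\theta|\le\cos\lambda+\eps\le1-\gamma$. Hence $R(\theta)\ge\rho'-1$, and
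\[
R(\theta)^2\le\rho^2+2\rho(1-\gamma)+1+3\eps\le(\rho+1)^2 .
\]
So $|\rho'-R(\theta)|\le1$, and $\Phi(\theta)\in F_{t+1}$ by \eqref{eq:feas}.

Since $n\le D/10$, angles change by a factor in $[e^{-0.3},e^{0.3}]$ over the phase. Points of one marked set thus stay more than $2\lambda$ apart, and a step discards at most two of them. At the end, each marked set still has a point. Call these points $\theta^1$ and $\theta^2$. The reading is now at least $D+n\gamma=(1+60\eps)D$.

\textbf{Phase 2: recovering a cap.} Measure the duration of this phase by the clock $\sum_t1/\rho_t$. The clock is unbounded, because the readings below rise by at most $2$ per step. The phase ends as soon as one of the caps constructed below reaches radius $s_0$.

Start with caps of radius $0$ about $\theta^1$ and $\theta^2$. Until the clock reaches $1/10$, apply Lemma \ref{lem:grow} to both caps with $\theta_*=\theta^1$, and move both centers by $\Phi$. The clock stays below $0.11$, so the total distortion since the start of Phase 1 is at most $e^{0.63}<2$. The angle between the centers therefore stays in $[s_0/2,4s_0]$, and both caps lie in $\Cp(\theta^1,1/20)$, as the lemma requires. Since $\angle(u,\theta^1)+\angle(u,\theta^2)\ge s_0/2$, the sum of the radii grows by at least $s_0/(8\rho)$ per step. When the clock reaches $1/10$, one radius is at least $s_0/160$.

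From then on, apply Lemma \ref{lem:grow} to that cap alone, with $\theta_*$ its center. Its radius is multiplied by at least $1+1/(4\rho)\ge e^{1/(5\rho)}$ per step. Since $5\ln160<26$, it reaches $s_0$ before the clock reaches $30$.

Each step of Phase 2 multiplies the reading by at least $1-\eps/\rho$. So, for $\eps\le1/60$, every reading in the phase is at least
\[
(1-30\eps)(1+60\eps)D\ge D .
\]
The phase thus ends at a ready time. Repeating the two phases forever gives $E_1(d,1+\eps)\ge D$. \qed

\subsection{Proof of Theorem \ref{thm:high}}

\textbf{Part (a).} Put $\gamma=(1-v^{-2})/(9d)$. Apply Lemma \ref{lem:net} with $s=(1+3\gamma)/v$ and $\lambda=\gamma/v$. We have
\[
1-s^2\ge1-v^{-2}-9\gamma=(1-v^{-2})(1-1/d),
\]
so $M=|U|\le Cd^2(v/\gamma)(1-v^{-2})^{-(d-1)/2}$. Let $n=\lceil4vM/\gamma\rceil$ and $D=4v^2n/\gamma$.

Consider a block that starts, say at time $0$, with $\rho_0\ge D$. For $t\le n$ we have $\|w_t-w_0\|\le2vn$, and hence $\|\theta_t-\theta_0\|\le4vn/D=\gamma/v$. Some $u^*\in U$ has $\ip{u^*}{\theta_0}\ge(1+2\gamma)/v$. By \eqref{eq:basic}, each step with this heading has gain at least $\gamma$. Every step has gain at least $-2v\ge\gamma-3v$. By Lemma \ref{lem:block}, the distance falls by at least $n\gamma-3vM\ge vM$ over the block.

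During any block the distance rises by at most $2vn$. So eventually all blocks start at distance at most $D+2vn$, and
\[
\limsup_t\rho_t\le D+4vn\le2D\le Cv^3M/\gamma^2 .
\]
Substituting the bound on $M$ and the value of $\gamma$ proves (a).

\textbf{Part (b).} We describe one block of $n$ steps; the source repeats the construction with fresh randomness. Count time from the start of the block and put the origin at $z_0$. The source draws $\theta$ uniformly from the unit sphere of a $(d-1)$-dimensional subspace orthogonal to $x_0$. Let
\[
a_t=\ip\theta{x_t},\qquad\psi(a,R)=a+\sqrt{a^2+R^2}.
\]
After seeing $x_t$, the source moves to $z_t=\psi(a_t,\gamma t)\,\theta$ if this move has length at most $1$. Otherwise it rests until the block ends. The formula is consistent with $z_0=0$, since $a_0=0$.

The identity $\psi^2-2a\psi=R^2$ shows that, as long as the source follows the formula,
\begin{equation}\label{eq:fake}
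\rho_t=\sqrt{\|x_t\|^2+\gamma^2t^2}\ge\gamma t .
\end{equation}
Condition on the earlier play and on the agent's seed. Let $(\bar x_t)_{t\ge0}$ be the path that the agent takes if it always receives the readings \eqref{eq:fake}. This path does not depend on $\theta$. Put $\bar a_t=\ip\theta{\bar x_t}$, and consider the events
\[
\mathcal A=\{|\bar a_{t+1}-\bar a_t|\le1-2\gamma\text{ for all }t<n\},\qquad
\mathcal B=\{|\bar a_t|\le\gamma^2t\text{ for all }t\le n\}.
\]
On the convex cone $\{|a|\le\gamma R\}$, away from its apex, $|\partial_a\psi|\le1+\gamma$ and $|\partial_R\psi|\le1$. So on $\mathcal A\cap\mathcal B$,
\[
|\psi(\bar a_{t+1},\gamma(t+1))-\psi(\bar a_t,\gamma t)|\le(1+\gamma)(1-2\gamma)+\gamma\le1\qquad(t<n).
\]
By induction, on this event $x_t=\bar x_t$ and \eqref{eq:fake} holds for all $t\le n$. It remains to show that each of $\mathcal A$ and $\mathcal B$ fails with probability at most $\gamma$.

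Put $s=(1-2\gamma)/v$. Lemma \ref{lem:cap}(b) in dimension $d-1$ and a union bound give
\[
\Pr[\mathcal A^c]\le n(1-s^2)^{(d-2)/2}\le\gamma .
\]

For $\mathcal B$, let $W_j=2^{-j}\sum_{t<2^j}|\bar a_{t+1}-\bar a_t|$. If $t\le2^j<2t$, then $|\bar a_t|/t\le2W_j$. For $\|y\|\le v$ we have $\E\ip\theta y^4\le3v^4/(d^2-1)\le4v^4/d^2$. By Jensen's inequality, $\E W_j^4\le4v^4/d^2$ as well. Markov's inequality and a union bound over $0\le j\le\lceil\log_2n\rceil$ give
\[
\Pr[\mathcal B^c]\le(2+\log_2n)\frac{64v^4}{d^2\gamma^8}.
\]
Since $1-s^2\ge3\gamma$, we have $\ln n\le ds^2/(2(1-s^2))\le d/(6\gamma v^2)$. Hence $2+\log_2n\le d/(\gamma v^2)$, and $\Pr[\mathcal B^c]\le64v^2/(d\gamma^9)\le\gamma$.

This proves the statement about blocks. Almost surely infinitely many blocks succeed, so $E_1\ge\gamma n$. The expected average distance over each block is at least $(1-2\gamma)\gamma n/2\ge\gamma n/4$. \qed

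\subsection{Proof of Corollary \ref{cor}}

By passing to subsequences, we may assume that either $v\to1$ or $v\ge v_0$ for a fixed $v_0>1$.

If $v\to1$, then both $\ln\Gamma$ and, by Theorem \ref{thm:sweep}, $\ln E_1$ equal $\frac k2(\ln(1/\eps)+O(1))$. Their ratio tends to $1$.

If $v\ge v_0$, then $\ln\Gamma=\Theta(d/v^2)$. The hypothesis forces $d\to\infty$ and $v^2=o(d)$. Theorem \ref{thm:high}(a) gives $\ln E_1\le(1+o(1))\ln\Gamma$. For each fixed $\gamma$, Theorem \ref{thm:high}(b) eventually applies and gives
\[
\frac{\ln E_1}{\ln\Gamma}\ge\frac{\ln(1-(1-2\gamma)^2v^{-2})}{\ln(1-v^{-2})}-o(1).
\]
As $\gamma\to0$, the fraction on the right tends to $1$ uniformly in $v\ge v_0$. This proves the first claim.

If $v_d=\Omega(\sqrt{d/\ln d})$, apply Theorem \ref{thm:high}(a) at a speed of exactly this order and use monotonicity in $v$. The resulting bound is polynomial. Otherwise, along a subsequence, $\ln\Gamma/\ln d\ge(d-1)/(2v_d^2\ln d)\to\infty$, and the first claim shows that $E_1$ is superpolynomial. \qed

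\subsection{Proof of Theorem \ref{thm:multi}}

We first analyze FED-TRACK with general $b$, $r$ and $\nu$. Write $v_0=1+\eps/2$ and $\rho_t=\|z_t-y_t\|$.

\textbf{Speed, safety and communication.} An offset changes by at most $\sqrt2\mu/\tau\le\eps/2$ per step. So every agent has speed at most $1+\eps\le\min\{v,2\}$. The offsets of different followers are orthogonal, and their norms lie in $[\mu/\sqrt2,\mu]$. All agents are therefore at least $\mu/\sqrt2\ge r$ apart.

Since $\nu\le q/2$, each rounded reading is within $q$ of the true distance. Consecutive rounded readings differ by a multiple of $q$ of size at most $3\tau+2q$. There are at most $6\tau/q+5\le300\sqrt d\,\eps^{-3/2}\le2^{b\tau}$ such values, so the message fits in one slot.

Each coordinate is first sampled before time $m$, and then at intervals of at most $m$. For $t\ge3m$, the vector $\hat p_t$ thus uses only samples taken in $[t-3m,t-m]$. These have reached the server by time $t$, since $\tau\le m$.

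\textbf{The interpolated path.} Define $p_t$ like $\hat p_t$, but from the exact coordinates of the source at the sampling times. Let $\zeta_s=z_{s+1}-z_s$. Each $[p_t]_j$ is a convex combination of values $[z_s]_j$ with $s\in[t-3m,t]$. By Cauchy--Schwarz, $[p_t-z_t]_j^2\le3m\sum_{s=t-3m}^{t-1}[\zeta_s]_j^2$. Summing over $j$ gives
\begin{equation}\label{eq:close}
\|p_t-z_t\|\le3m .
\end{equation}

The increment $[p_{t+1}-p_t]_j$ is the mean of $[\zeta_s]_j$ over the sampling interval of coordinate $j$ that contains $[t-2m,t-2m+1]$. By Jensen's inequality, the length of a sampling interval times the square of this mean is at most the sum of $[\zeta_s]_j^2$ over the interval. For $n$ consecutive values of $t$, the intervals involved, for all coordinates, lie in one window of $n+2m$ steps. Summing over $j$ shows that $\sum_t\|p_{t+1}-p_t\|^2\le n+2m$. By Cauchy--Schwarz, for all $t_0\ge3m$,
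\begin{equation}\label{eq:length}
\sum_{t=t_0}^{t_0+n-1}\|p_{t+1}-p_t\|\le\sqrt{n(n+2m)}\le n+m .
\end{equation}

\textbf{Measurement errors.} Put $\kappa=\sqrt\eps/6$ and $\Delta_t=\|p_t-y_t\|$. At time $s$, a follower is at distance at most $\rho_s+\mu$ from the source. A sample computed from \eqref{eq:tri} at that time therefore has error at most
\[
\frac{q(2\rho_s+q)+q(2\rho_s+2\mu+q)}{2\mu}\le\frac{2q}\mu(\rho_s+\mu)=\frac\kappa{\sqrt d}(\rho_s+\mu).
\]
For $s\in[t-3m,t]$, we have $\rho_s\le\rho_t+3m(v_0+1)\le\Delta_t+10.5m$ by \eqref{eq:close}. Since $\mu\le m/4$,
\[
\|\hat p_t-p_t\|\le\kappa(\Delta_t+11m).
\]

\textbf{Pursuit.} Suppose that $\Delta_t\ge11m$. Then $\|\hat p_t-p_t\|\le2\kappa\Delta_t$. The leader's heading thus makes an acute angle $\alpha$ with $p_t-y_t$, and $\sin\alpha\le2\kappa$. We have
\[
\|p_t-y_{t+1}\|^2=(\Delta_t-v_0)^2+2\Delta_tv_0(1-\cos\alpha).
\]
Using $1-\cos\alpha\le4\kappa^2$ and $\Delta_tv_0/(\Delta_t-v_0)\le2$, we obtain
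\[
\|p_t-y_{t+1}\|\le\Delta_t-v_0+8\kappa^2\le\Delta_t-1-\eps/4 .
\]
If $\Delta_t\ge11m$ for $t_0\le t<t_0+n$, then \eqref{eq:length} gives
\[
\Delta_{t_0+n}\le\Delta_{t_0}+m-\eps n/4 .
\]
So every run of times with $\Delta_t\ge11m$ ends. By \eqref{eq:length} with $n=1$, every run after the first starts at a value at most $11m+v_0+(1+m)\le14.5m$. Eventually, therefore, $\Delta_t\le15.5m$. By \eqref{eq:close}, every agent is then within $15.5m+3m+\mu\le20m$ of the source.

With exact readings and unrestricted messages we may take $\tau=1$. Since $\lceil d/(N-1)\rceil\le2\lceil d/N\rceil$, this gives the upper bound in \eqref{eq:multi}. If $N>d+1$, the extra agents copy the leader.

\textbf{Lower bound.} Let $n=\lceil d/N\rceil-1$, so that $Nn\le d-1$, and suppose that $n\ge1$. Fix a deterministic algorithm and any finite history. Count time from the end of this history and put the origin at the source. Simulate the next $n$ steps with the readings $\rho^i_t=\sqrt{\|x^i_t\|^2+t^2}$. Some unit vector $\theta$ is orthogonal to the $Nn$ resulting positions $x^i_t$, $1\le t\le n$. The legal trajectory $z_t=t\theta$ produces exactly these readings, and at time $n$ it is at distance at least $n$ from every agent. Repeating this gives $E_N\ge n$. Together with $E_N\ge1$, we get $E_N\ge\frac12\lceil d/N\rceil$. \qed

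\subsection{Proof of Theorem \ref{thm:nonconvex}}

Rescale so that $\omega=\eta=1$ and $L=1/\Lambda$. Put $s_*=\sqrt{1-\Lambda^{-2/d}}$. The hypotheses imply $ds_*^2\to\infty$. Fix $\gamma\in(0,1/10)$. The estimates below hold for all sufficiently large $d$, and we let $\gamma\to0$ at the end.

We use two facts. First, the function $x\mapsto-\ln(1-x)$ is convex and vanishes at $0$. So, for $0<s<1$,
\begin{equation}\label{eq:conv}
(1-s^2)^{-d/2}\le\Lambda^{s^2/s_*^2}\ \text{ if }s\le s_*,\qquad
(1-s^2)^{-d/2}\ge\Lambda^{s^2/s_*^2}\ \text{ if }s\ge s_* .
\end{equation}
Second, let $|t-t'|\le n$. The function $f=\ell_t-\ell_{t'}$ is $2L$-smooth and satisfies $|f|\le n$. Hence $\|\nabla f\|^2\le4L(f-\inf f)\le8Ln$. Along the path of an agent, this gives
\begin{equation}\label{eq:gd}
\|\nabla\ell_t(x_t)-\nabla\ell_{t'}(x_{t'})\|\le\sqrt{8Ln}+Ln .
\end{equation}

\textbf{Upper bound for one agent.} Take $U$ from Lemma \ref{lem:net} with $s=(1-\gamma)s_*$ and $\lambda=\gamma s$, and let $n=\lceil2|U|/\lambda\rceil$. Run BEST-HEADING with unit steps and gains $\ell_t(x_t)-\ell_{t+1}(x_{t+1})$. By \eqref{eq:conv}, $n\le C\gamma^{-2}d^3\Lambda^{1-\gamma}$. So $Ln\to0$, and we may assume that $\sqrt{8Ln}+Ln+L/2\le\gamma$.

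Let $g$ be the gradient at the start of a block. By smoothness, the drift bound and \eqref{eq:gd}, a step of the block with heading $u$ has gain at least $-\ip gu-1-\gamma$. Lemma \ref{lem:block} applies with $g^*=(s-\lambda)\|g\|-1-\gamma$ and $B=2\|g\|$. The gain of the block is therefore at least
\[
n\big((s-2\lambda)\|g\|-1-\gamma\big).
\]
The gains telescope, and their sum is at most $\ell_0(x_0)$. So the long-run average of $\|g\|$ over blocks is at most $(1+\gamma)/(s-2\lambda)$. By \eqref{eq:gd},
\[
G_1\le\frac{1+\gamma}{(1-2\gamma)(1-\gamma)s_*}+\gamma=\frac{1+O(\gamma)}{s_*}.
\]

\textbf{Upper bound for two agents.} Agent $1$ is at $x_t$ and moves at most $1-2\gamma$ per step. For $t\ge1$, agent $2$ is at $x_t+\gamma e_j$, where $j$ cycles through the coordinates. This respects its speed limit. The difference of the two readings, divided by $\gamma$, is within $L$ of $\partial_j\ell_t(x_t)$. By \eqref{eq:gd}, the last $d$ quotients form a vector $\hat g_t$ with
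\[
\|\hat g_t-\nabla\ell_t(x_t)\|\le\sqrt d\,(\sqrt{8Ld}+Ld+L)\le\gamma .
\]
For $t\ge d$, agent $1$ moves by $1-2\gamma$ in the direction $-\hat g_t$, or rests if $\hat g_t=0$. Its gain is at least $(1-2\gamma)(\|\nabla\ell_t(x_t)\|-2\gamma)-L/2-1$. Telescoping gives $G_2\le1+O(\gamma)$.

\textbf{Lower bounds.} For $v\ge1$, put $D=v\Lambda$. Let $h(\rho)=\rho^2/(2D)$ for $\rho\le D$, and $h(\rho)=\rho-D/2$ for $\rho>D$. Given a source of speed $1/v$, define
\[
\ell_t(x)=v\,h(\|x-z_t\|).
\]
These losses are $L$-smooth and $v$-Lipschitz, so they satisfy Assumption \ref{as:loss}. Their values depend only on the distance to the source, and their gradients have norm $v$ at distances of at least $D$.

With $v=1$, the source can start at distance $D$ and copy the moves of agent $1$. Hence $G_1\ge1$ and $G_2\ge1$. This settles $G_2$.

Now let $v=(1-3\gamma)/s_*$. If $v\le1$, we already have $G_1\ge v$. Otherwise, since $v^2=o(d)$, Theorem \ref{thm:high}(b) applies with lengths scaled by $1/v$. We have $(1-2\gamma)/v\ge(1+\gamma)s_*$. By \eqref{eq:conv}, the block length in that theorem satisfies
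\[
n\ge\big\lfloor\gamma\Lambda^{(1+\gamma)^2(d-2)/d}\big\rfloor\ge v^2\Lambda/\gamma^2 .
\]
In a successful block, the distance at step $t$ is at least $\gamma t/v$, which is at least $D$ for all $t\ge\gamma n$. Therefore
\[
G_1\ge(1-2\gamma)(1-\gamma)\,v=\frac{1-O(\gamma)}{s_*}.
\]
Letting $\gamma\to0$ and undoing the rescaling completes the proof. \qed

\end{document}
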